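# FIFO anomaly is programmable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of page faults of LRU can be computed for all memory sizes together in almost linear time. For FIFO, which suffers from Belady's anomaly, the standard exact method simulates every size separately. Fornai and Iványi [6] proved that the anomaly is unbounded. We show that it can be programmed: a single reference string makes FIFO evaluate a Boolean circuit whose input is the memory size, within a range of sizes, and whose output switches the anomaly on. For strings of length $p$ on $n$ pages we approximate all fault numbers, and the largest anomaly ratio, within a factor $G$ in time $O((p+pn/G^2)\log^3p)$. Under a conjecture on circuit satisfiability, which follows from the strong exponential time hypothesis, the exponent of this bound is optimal whenever $p$ is polynomial in $n$ and $G$ is polynomially smaller than both $\sqrt n$ and $p/n$. Without any conjecture, a one-pass algorithm needs $\Omega(n^2\log n)$ bits to approximate the fault numbers even within a factor $n/100$.

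## 1 Introduction

Let $R$ be a reference string of length $p$ containing $n$ different pages. It is executed by demand paging in an initially empty memory of $m$ frames. FIFO replaces the page that was loaded earliest, and MIN is the optimal offline algorithm. Their numbers of page faults are denoted by $f(R,m)$ and $f_{\rm MIN}(R,m)$. The control state of FIFO is the list of the pages in memory, oldest first.

The sequence $f(R,1),\dots,f(R,n)$ is the **fault curve** of $R$, and $f(R,m)/p$ is the **paging rate**. An **anomaly** is a pair $m<M$ with $f(R,M)>f(R,m)$. The **largest anomaly ratio** of $R$ is
$$\rho(R)=\max_{1\le m\le M\le n}\frac{f(R,M)}{f(R,m)}.$$
A number $x'$ is a **$G$-approximation** of $x$ if $x'\le x\le Gx'$. To approximate a curve means to approximate all of its values.

Choosing a memory size for a workload requires its fault curve. Mattson et al. [9] showed that for stack algorithms, such as LRU, one list describes the memories of all sizes. Bennett and Kruskal [3] obtained the LRU curve in time $O(p\log p)$. For FIFO, separate simulations take time $O(pn)$. There are practical accelerations of exact simulation [7], and sampling methods whose accuracy is established empirically [13, 15]; see the survey [4]. Streaming algorithms for the LRU curve are studied in [5]. We know of no earlier lower bound separating the complexity of the FIFO curve from that of the LRU curve.

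The question is tied to the anomaly. Belady, Nelson and Shedler [2] conjectured that $\rho(R)\le2$. If this were true, binary searches using $O(\log^2p)$ simulations would approximate the curve within a constant factor. Fornai and Iványi [6] refuted the conjecture with strings $UV^k$, where $U$ prepares two memories and the loop $V$ then has very different paging rates in them. This rules out one argument for a fast algorithm, but leaves open whether a fast algorithm exists.

We prove the following results.

- In one pass, $n$ separate simulations use asymptotically optimal space on strings of length $O(n^3)$, even if an error factor $n/100$ is allowed (Theorem 6).
- On a range of consecutive memory sizes, the anomaly can be controlled by an arbitrary Boolean program. The length of $U$ is proportional to the number of registers times the number of steps (Theorem 9).
- A $G$-approximation of the curve and of $\rho(R)$ takes time $O((p+pn/G^2)\log^3p)$. Under the Conjecture of Section 2 the exponent is optimal for $p=\lfloor n^\alpha\rfloor$ and $G=\Theta(n^\gamma)$, where $0\le\gamma<\min(1/2,\alpha-1)$ (Main Theorem).

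The closest earlier hardness result is due to Monniaux and Touzeau [11]. They store Boolean registers in a FIFO queue to prove that hit analysis of control-flow graphs is PSPACE-complete. They use one memory size, and their simulation relies on the nondeterministic choice of a path. Here there is only one string, and it must work for many sizes at once.

Our loop is a block variant of the one in [6]. That oppositely ordered queues can have very different paging rates is also used by Reineke and Salinger [12]. Our algorithm uses the idea behind Young's loose competitiveness [17], and the splitting of variables in the reduction follows Williams [16].

## 2 Classical results

We use two published theorems.

**Theorem 1** [14] *If $1\le h\le m$, then*
$$f(R,m)\le \frac{m}{m-h+1}\,f_{\rm MIN}(R,h)+h .$$

**Theorem 2** [10] *Suppose that Alice has $N$ bits, and Bob has an index $i$ and Alice's first $i-1$ bits. If one message from Alice lets Bob find the $i$-th bit with probability at least $2/3$, then the message has $\Omega(N)$ bits in the worst case, even with shared randomness.*

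Time is measured on a random access machine with words of logarithmic length. All lower bounds allow randomized algorithms with error probability at most $1/3$. The time lower bounds assume the following statement (see [1] for hypotheses of this kind).

**Conjecture** *There is no $\delta>0$ such that, for every $d$, satisfiability of Boolean circuits with $\nu$ inputs and at most $\nu^d$ gates can be decided in randomized time $O(2^{(1-\delta)\nu})$.*

The randomized strong exponential time hypothesis [8] implies the Conjecture, since formulas with clauses of bounded length are circuits of polynomial size.

The basic rule of FIFO is the following.

> (F) A page is in memory exactly if it has been loaded and fewer than $m$ faults have followed its latest load.

It has three immediate consequences. In a segment with at most $m$ different pages, every page faults at most once. A loop on more than $m$ new pages faults at every reference. If $R$ and $R'$ have no common page, then $f(RR',m)=f(R,m)+f(R',m)$.

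## 3 One loop with two paging rates

Let $m=4$ and $V=(1,2,3,4,5)$. From the control state $(2,3,4,5)$ the string $V^3$ causes 15 faults. From $(4,3,2,5)$ it causes 5 faults. Both states are restored.

Replacing pages by blocks makes such an example work for many sizes together. A **block** is a string without repeated pages.

**Lemma 3** *Let $H,X_1,\dots,X_r,Z,Z'$ be disjoint blocks of length at least $b\ge1$, where $r\ge1$ and $|H|=b$. Let $V=HX_1\cdots X_rZZ'$ and $|V|-b\le m<|V|$. Suppose that no page of $H$ is in memory.*

*a) If the sequence of loads so far ends with $X_1\cdots X_rZZ'$, then $V^{(r+1)k}$ causes $(r+1)k|V|$ faults.*

*b) If it ends with $ZX_r\cdots X_1Z'$, then $V^{(r+1)k}$ causes $k|V|$ faults.*

**Proof.** Arrange the blocks in a cycle: first $H$, then the others in the order of their loading. Call $H$ open. We show that the open block faults on all its pages when it is referenced, while the other blocks cause no fault. After the open block has been loaded, its successor in the cycle becomes open.

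By induction, the blocks that are not open are the $r+2$ blocks loaded last. Their total length is at most $|V|-b\le m$, so they are in memory. The first reference to $H$ faults throughout by assumption. Any later open block was last loaded immediately before the other $r+2$ blocks. So each of its pages, when its turn comes, has been followed by $|V|-1\ge m$ faults, and it faults by (F).

In case a) the cycle agrees with the order of $V$, so every reference faults. In case b) the first copy of $V$ loads $H$ and $Z$. The next $r$ copies load $X_r,\dots,X_1$, one each, and the last of them also loads $Z'$. Then $H$ is open again. □

## 4 One pass needs quadratic space

The next lemma is a form of Lemma 6 of [6]. We include a short proof.

**Lemma 4** *Let $S$ be a set of $m+2$ pages and let $t_1,\dots,t_m\in S$ be different. From any state of a memory of size $m$, some string over $S$ of length $O(m^2)$ leads to the state $(t_1,\dots,t_m)$.*

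**Proof.** First reference an absent page of $S$, $m$ times. The memory is now filled with pages of $S$.

Suppose that the state $(q_1,\dots,q_m)$ ends with $t_1,\dots,t_i$, where $0\le i<m$. If $t_{i+1}$ is present, reference the two absent pages of $S$, and then $q_1,\dots,q_m$ with $t_{i+1}$ omitted. At least $k$ faults precede the reference to $q_k$, so all these references fault. Now $t_{i+1}$ is absent, and the state again ends with $t_1,\dots,t_i$. In either case a reference to $t_{i+1}$ extends this ending. □

**Lemma 5** *Let $s\ge1$. For every even $m$ with $4s\le m<8s$ prescribe an ordering of $\{1,\dots,m\}$. Some string over $\{1,\dots,8s\}$ of length $O(s^3)$ brings all these memories into the prescribed states.*

**Proof.** Treat the sizes in decreasing order, applying Lemma 4 with $S=\{1,\dots,m+2\}$. The memories treated earlier contain $S$, so they do not change. □

In the following theorem the algorithm knows $n$ in advance and reads a string over $\{1,\dots,n\}$ once.

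**Theorem 6** *a) In one pass, $O(n^2\log n+n\log p)$ bits suffice for the exact fault curve, and $O(n\log(n+p))$ bits suffice for an $n$-approximation.*

*b) Every one-pass algorithm giving an $(n/100)$-approximation of the curve uses $\Omega(n^2\log n)$ bits, already on strings of length $O(n^3)$.*

**Proof.** a) Separate simulations give the first bound. For the second, cut $R$ greedily into maximal segments with at most $m$ different pages, and let $P_m$ be their number. Then $f(R,m)\le mP_m$.

The first reference is a fault. For every segment but the last, there is also a fault after its first reference and no later than the first reference of the next segment. Hence $f(R,m)\ge P_m$.

The pages of the current segment form an initial part of the list of pages ordered by recency of use. This one list and two counters for every $m$ therefore suffice to compute all $P_m$.

b) Let $s$ be the largest power of 2 with $17s\le n$. We give a protocol for Theorem 2 with $N=2s^2\log_2s$.

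Alice reads her bits as numbers $d_{m,a}\in\{0,\dots,s-1\}$, most significant bit first. Here $m$ runs over the $2s$ sizes of Lemma 5, and for each $m$ the index $a$ runs from 1 to $s$.

She defines the state of memory $m$ as follows. For $a=1,\dots,s$, page $a$ takes the $(d_{m,a}+1)$-th free position among the first $2s$. Pages $s+1,\dots,2s$ fill the rest of these positions, and each page $i>2s$ takes position $i$. She runs the algorithm on the string of Lemma 5 and sends its working memory to Bob.

Suppose that Bob wants a bit of $d_{m,a}$. He knows the positions of pages $1,\dots,a-1$ in memory $m$, and the more significant bits of $d_{m,a}$. So he can compute a number $q\le2s$ such that the bit is 0 exactly if the position of $a$ is at most $q$.

He continues the string with $q$ new pages, then $a$, then $2s-q$ new pages. In memory $m$ this causes $2s+1$ faults if the bit is 0, and $2s$ faults otherwise.

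Let $X_i$ be the single page $2s+i$. Let $Z,Z',H$ consist of $s$, $m-2s$ and 1 new pages, respectively. Bob appends
$$X_1\cdots X_s\;Z\;X_s\cdots X_1\;Z'.$$
The page originally at position $i$ is removed by the $i$-th fault of Bob's part. If the bit is 0, then $X_1\cdots X_s$ faults throughout and $X_s\cdots X_1$ causes no fault. If the bit is 1, the opposite happens. These are the two cases of Lemma 3, with $b=1$ and $r=s$.

Finally Bob appends $V^{(s+1)k}$, where $K=k|V|=O(n^3)$ exceeds the greatest possible length of the string so far. At most $17s$ pages are used. Memory $m$ has at least $(s+1)K$ faults if the bit is 0, and at most $2K$ otherwise. Since $s>n/34$, an $(n/100)$-approximation distinguishes the two cases. □

## 5 Anomaly is programmable

Lemma 5 treats the memories one after another, and its string is too long for a time lower bound. We now make the memories compute together.

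Fix integers $1\le b\le w$, and put $B=14w$ and $J=\{0,\dots,b-1\}$. For $j\in J$, **memory $j$** means the memory with $6B+j$ frames.

A **program** has $w$ Boolean registers and an input $j\in J$. Initially register $i$ holds $e_i(j)$, which is 1 if $j\ge i$ and 0 otherwise. In particular, registers $b,\dots,w$ hold 0.

A **step** is a set of simultaneous assignments $z\leftarrow x\wedge y$, in which the arguments and the result may be negated. No register is read twice or written twice in one step. A program is a fixed sequence of steps, so the content of each register is a function $J\to\{0,1\}$.

Our strings use a pool of $15B$ pages and consist of **rounds**. Round $t$ is a **zone** of at most $B$ different pages, followed by a **filler** of $4B$ pages. They obey two rules.

- Every page of a filler is **cold**: it has not been referenced earlier in the current round or in the two preceding rounds. Three rounds have at most $15B$ references, so a cold page is always available.
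- Zones 1 and 2 are empty. For $t\ge3$, every page of zone $t$ is taken from zone $t-1$ or from filler $t-2$.

Pages of the last kind are called **probes**. For $-2B<\theta\le2B$, the probe $a_\theta$ is the page of filler $t-2$ that is followed by exactly $2B-\theta$ pages of that filler.

At any moment of zone $t$, the **pressure** of memory $j$ is
$$\varphi(j)=(\text{its faults in zone }t-1)+(\text{its faults so far in zone }t)-j .$$
Thus $-B<\varphi(j)\le2B$.

**Lemma 7** *The following hold in every memory $j\in J$.*

*a) Cold pages are absent, so every reference of a filler faults.*

*b) A page of zone $t-1$ referenced in zone $t$ faults there exactly if it did not fault in zone $t-1$.*

*c) The probe $a_\theta$ faults exactly if $\varphi(j)\ge\theta$ just before it.*

**Proof.** We use induction along the string.

a) A cold page has never been loaded, or its latest load has been followed by two complete fillers. These caused $8B>6B+j$ faults.

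b) If the page faulted in zone $t-1$, then fewer than $B+4B+B$ faults have followed, so it is present. Suppose that it did not fault there. It came from zone $t-2$ or filler $t-3$, so it does not occur in filler $t-2$. It does not occur in filler $t-1$ either. Both fillers therefore follow its latest load, and it is absent.

c) The probe was loaded in filler $t-2$. By the two rules it does not occur in round $t-1$. The number of faults after its load is therefore
$$(2B-\theta)+4B+(\varphi(j)+j)=(6B+j)+\varphi(j)-\theta .$$
Now apply (F). □

Let $x:J\to\{0,1\}$. Two pages of a zone form a **pair for $x$** if one of them faults there exactly in the memories with $x(j)=1$, and the other exactly in those with $x(j)=0$. A pair for $x$ is also a pair for its negation $\bar x$, and it causes one fault in every memory.

By Lemma 7b), the two pages exchange their roles in the next zone. In describing that zone we write $x$ for the page that will fault when $x(j)=1$, and $\bar x$ for the other. If both are referenced, they again form a pair for $x$.

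**Lemma 8** *For every program with $D$ steps there is a string of $3D+4$ rounds whose last zone contains three pairs for the final content of each register, all disjoint. Memory $j$ makes $C-4j$ faults on this string, where $C$ does not depend on $j$.*

**Proof.** We first create the initial contents. At the beginning of zone 3 we have $\varphi(j)=-j$, which is strictly decreasing in $j$. For $i=w,w-1,\dots,1$ do the following four times: reference $a_\theta$, where $\theta$ is the current value of $\varphi(\min(i,b)-1)$.

This probe faults exactly for $j<i$. It raises $\varphi$ by one on an initial segment of $J$, so $\varphi$ remains strictly decreasing. The successive values of $\theta$ strictly increase, so the probes are different. Memory $j$ makes $4(w-j)$ faults in zone 3.

Zone 4 begins with the pressure with which zone 3 ended. Repeat the same procedure with the probes of zone 4, and then reference all pages of zone 3. The latter now fault for $j\ge i$. Hence zone 4 consists of four pairs for each $e_i$. One of the four is **reserved** permanently, and the other three represent register $i$.

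Every later zone will also consist of disjoint pairs, so its number of faults will not depend on $j$. This gives the asserted fault count.

A step is carried out by three zones. Each begins with the references $e_1,\dots,e_w$ from the reserved pairs. These cause exactly $j$ faults in memory $j$. Since the preceding zone consisted of pairs, the pressure now has the same value $\kappa$ in all memories.

For an assignment $z\leftarrow x\wedge y$ we use the three pairs of each argument in the string
$$x,\ y,\ a_{\kappa+2},\ \bar x,\ \bar y,\ \bar x,\ \bar y,\ \bar x,\ \bar y,\ a_{\kappa+4},\ x,\ y,\ x,\ y .$$
Lemma 7 gives the following table.

| $x(j)+y(j)$ | $\varphi$ before $a_{\kappa+2}$ | $a_{\kappa+2}$ faults | $\varphi$ before $a_{\kappa+4}$ | $a_{\kappa+4}$ faults | final $\varphi$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 0 | $\kappa$ | no | $\kappa+6$ | yes | $\kappa+7$ |
| 1 | $\kappa+1$ | no | $\kappa+4$ | yes | $\kappa+7$ |
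| 2 | $\kappa+2$ | yes | $\kappa+3$ | no | $\kappa+7$ |

So the two probes form a pair for $x\wedge y$, and the pressure is again independent of $j$. Negations only exchange the names within a pair. We treat the assignments of the step one after another, increasing $\kappa$ by 7 each time. The indices of the probes increase and stay within the range of the pressure, so the probes exist and are different.

The zone ends with the pages, not yet referenced in it, of the reserved pairs, of the register pairs, and of the new pairs made in earlier zones of this step. Altogether it consists of at most $w+3w+3w$ pairs, that is, at most $B$ pages.

After three such zones every assignment has produced three new pairs. These replace the old pairs of its target register. □

**Theorem 9** *Let $r\ge1$. Suppose that a program with $w$ registers and $D$ steps leaves the function $v:J\to\{0,1\}$ in $rb$ of its registers. Then in time $O(w(D+1))$ one can construct strings $U,V$ over $15B$ pages, with*
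$$|U|=\Theta(w(D+1)),\qquad |V|=6B+b\le|U|,$$
*such that $V$ is a block, $f(U,6B+j)$ decreases with $j\in J$, and for all $k\ge 0$ and $j\in J$*
$$f\bigl(UV^{(r+1)k},\,6B+j\bigr)=f(U,6B+j)+\bigl(1+r\,v(j)\bigr)\,k|V| .$$

**Proof.** Start with the string of Lemma 8. The next zone consists of $rb$ references $v$, one from each of the $rb$ registers. Cut it into blocks $X_1,\dots,X_r$ of length $b$, and let $Z$ be the following filler.

The zone after that is $X_r\cdots X_1$. It is followed by a block $Z'$ of $2B-rb\ge b$ cold pages, and here $U$ ends. Let $H$ consist of $b$ further cold pages, and put $V=HX_1\cdots X_rZZ'$.

If $v(j)=1$, the first of these two zones faults throughout and the second causes no fault. If $v(j)=0$, the opposite happens. Together they cause $rb$ faults in every memory, so $f(U,6B+j)$ decreases with $j$ by Lemma 8.

The loads end with $X_1\cdots X_rZZ'$ in the first case and with $ZX_r\cdots X_1Z'$ in the second. Lemma 3 gives the formula. Each round can be written down in time $O(B)$. □

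## 6 Time complexity of the fault curve

We begin with the algorithm.

**Lemma 10** *For every $G\ge1$, $G$-approximations of the fault curve and of $\rho(R)$ can be computed deterministically in time $O((p+pn/G^2)\log^3p)$.*

**Proof.** The function $f_{\rm MIN}(R,m)$ is nonincreasing in $m$, so the sets
$$I_i=\{m\le n:\ 2^i\le f_{\rm MIN}(R,m)<2^{i+1}\}$$
are intervals. Binary search finds all of them with $O(\log^2p)$ runs of MIN. With a heap, each run takes time $O(p\log p)$.

Let $m\in I_i$ and $h=\min I_i$. Call $m$ **regular** if $m-h+1\ge4n/G$. This implies $G\ge4$. Since $h\le n\le f_{\rm MIN}(R,h)$, Theorem 1 gives, for regular $m$ and all $M$ with $m\le M\le n$,
$$f(R,M)\le(G/4+1)\,f_{\rm MIN}(R,h)\le G\,2^i\le G\,f(R,m).\tag{1}$$
Thus $F(m)=2^i$ is a $G$-approximation of $f(R,m)$.

Only $O((n/G)\log p)$ sizes are not regular. For these we take $F(m)=\min(f(R,m),\lceil p/G\rceil)$, which is a $G$-approximation because $f(R,m)\le p$.

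To compute this value we jump from fault to fault. Prepare once the sorted list of occurrences of every page, and the list of first occurrences. During a simulation, whenever a page is removed, find its next occurrence by binary search and insert it into a heap. The next fault is the earlier of the minimum of the heap and the next first occurrence. A fault costs $O(\log p)$ time, and we stop after at most $\lceil p/G\rceil$ faults. This gives the stated running time.

Call $m$ **exact** if it is not regular and $F(m)<\lceil p/G\rceil$. Then $F(m)=f(R,m)$. Let $\rho'$ be the maximum of 1 and of the quotients $F(M)/F(m)$ with $m$ exact and $M\ge m$. It is found in time $O(n)$, and $\rho'\le\rho(R)$.

Let the pair $m\le M$ attain $\rho(R)$. If $m$ is exact, then $\rho(R)\le G\rho'$. If $m$ is regular, then $\rho(R)\le G$ by (1). Otherwise $f(R,m)\ge p/G$, and again $\rho(R)\le G$. □

Theorem 9 says nothing about sizes outside its range, and these might have anomalies of their own. Two further loops make such anomalies negligible.

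**Lemma 11** *In Theorem 9 let $v(0)=0$ and $u=|U|$. Let $c\ge1$ and $n$ be integers with $36B\le n\le u$. One can construct a number $K$ and a string $R$ with exactly $n$ pages and length $O(c^2ru)$, in time of the same order, such that:*

*a) $f(R,6B+j)\le3K$ if $v(j)=0$, and $f(R,6B+j)>rK$ if $v(j)=1$;*

*b) $\rho(R)\le1+1/c$ if $v$ is identically 0, and $\rho(R)>r/3$ otherwise.*

**Proof.** Choose $k$ so that $K=k|V|$ lies in $[3cu,4cu]$, and put $S=UV^{(r+1)k}$. Let $Y_1$ be a block of $6B$ new pages. Let $Y_2$ be a block of $\ell$ further new pages, where $\ell$ brings the total number of pages to $n$. Then $15B\le\ell\le u$. Put
$$R=S\,Y_1^{k_1}\,Y_2^{k_2},$$
where $k_1,k_2$ are the least integers with $T_1=6Bk_1\ge c|S|$ and $T_2=\ell k_2\ge3cu$. Then $T_2\le4cu$.

The three parts have no common pages, so their fault numbers add. For $m\ge\ell$ we get $f(R,m)=n$, the smallest possible value. For $m<\ell$, Theorem 9 and the consequences of (F) give $f(R,m)=\Phi(m)+E(m)$, where $E(m)\ge0$ and:

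| size | $\Phi(m)$ | $E(m)$ is at most |
|:--|:--|:--|
| $m<6B$ | $T_2+T_1$ | $\lvert S\rvert$ |
| $m=6B+j$, $j\in J$ | $T_2+(1+rv(j))K$ | $u+6B\le2u$ |
| $6B+b\le m<\ell$ | $T_2$ | $u+\lvert V\rvert+6B\le3u$ |

Since $T_2+2u\le2K$, the middle row proves a). Together with $v(0)=0$, this gives the second assertion of b).

In every row $E(m)\le\Phi(m)/c$. If $v$ is identically 0, then $\Phi$ is nonincreasing, because $T_1\ge K$. Hence $\rho(R)\le1+1/c$. □

**Main Theorem** *Fix rational numbers $\alpha>1$ and $0\le\gamma<\min(1/2,\alpha-1)$, and positive integers $L,c$. Consider strings with $n$ pages and length $p=\lfloor n^\alpha\rfloor$, and let $G=Ln^\gamma$.*

*a) The fault curve and $\rho(R)$ can be $G$-approximated in time $O((pn/G^2)\log^3n)$.*

*b) If the Conjecture holds, then for no $\varepsilon>0$ can either of them be $G$-approximated in time $O(n^{-\varepsilon}\,pn/G^2)$. In this time one cannot even distinguish $\rho(R)\le1+1/c$ from $\rho(R)>2G$.*

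**Proof.** Part a) follows from Lemma 10.

For b) put $\lambda=\alpha+1-2\gamma$, and suppose that one of the tasks can be done in time $O(n^{\lambda-\varepsilon})$. We may assume $\varepsilon<1-2\gamma$, so that $\alpha<\lambda-\varepsilon$. Fix a rational $\delta$ with
$$0<\delta<\alpha-1-\gamma,\qquad(1+\delta)(\lambda-\varepsilon)<\lambda .$$

Take a circuit with $\nu$ inputs and $\nu^{O(1)}$ gates, which we may assume to be binary conjunctions and negations. Put $N=2^{\nu/\lambda}$. Split the inputs into three groups, of sizes $\nu_1,\nu_2,\nu_3$, with
$$2^{\nu_1}=\Theta(N^{1-\gamma}),\qquad 2^{\nu_2}=\Theta(N),\qquad 2^{\nu_3}=\Theta(N^{\alpha-1-\gamma}).$$
This is possible because the three exponents sum to $\lambda$. Let
$$n=\lceil N^{1+\delta}\rceil,\qquad b=2^{\nu_1}+1,\qquad r=\lceil6G\rceil .$$
Define $v(0)=0$. For $1\le j<b$, let $v(j)=1$ exactly if the last $\nu_1$ binary digits of $j$, taken as values of the first group, extend to a satisfying assignment. The circuit is satisfiable exactly if $v$ is not identically 0.

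We describe a program for $v$. With spare registers holding 0, assignments can copy values and write constants. So a value can be copied to $q$ registers, and the disjunction of $q$ registers can be formed, with $O(q)$ registers and $O(1+\log q)$ steps. The program has four stages.

1. Compute $e_i\wedge\bar e_{i+1}$, the indicator of $j=i$, for $1\le i<b$. Odd and even $i$ take one step each. Obtain each binary digit of $j$ as a disjunction of indicators.
2. Set up a work area of $\nu^{O(1)}$ registers for every assignment of the second group. Write that assignment into the area, and copy the digits of $j$ there.
3. Go through the assignments of the third group one by one. For each, evaluate the circuit gate by gate in all areas simultaneously. Each area keeps the disjunction of its results.
4. Form the disjunction over all areas, take its conjunction with $e_1$, and copy the result to $rb$ registers.

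Since $rb=\Theta(N^{1+\delta\gamma})$, the parameters of Theorem 9 are
$$w=N^{1+\delta\gamma+o(1)},\qquad D=N^{\alpha-1-\gamma+o(1)},\qquad u=N^{\alpha-\gamma+\delta\gamma+o(1)} .$$
For large $\nu$ we have $36B\le n\le u$, because $\gamma<1$ and $1+\delta<\alpha-\gamma$. Lemma 11 gives a string $R$ with $n$ pages and length
$$O(ru)=N^{\alpha+2\delta\gamma+o(1)}.$$
This is at most $\lfloor n^\alpha\rfloor$ for large $\nu$, because $2\gamma<\alpha$. Repeating the last reference brings the length to $p$ and changes no fault number.

If the circuit is unsatisfiable, then $\rho(R)\le1+1/c\le2$, and $f(R,6B+j)\le3K$ for all $j\in J$. If it is satisfiable, then $\rho(R)>2G$, and $f(R,6B+j)>6GK$ for some $j\in J$.

Each of the supposed algorithms therefore decides satisfiability. Including the construction of $R$, the time is
$$O\bigl(N^{(1+\delta)(\lambda-\varepsilon)}\bigr)=O\bigl(2^{(1-\delta')\nu}\bigr),$$
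where $\delta'>0$ does not depend on the polynomial bounding the size of the circuit. This contradicts the Conjecture. □

**Corollary 12** *If the Conjecture holds, then for no $\varepsilon>0$ can any of the following be done in time $O(p^{2-\varepsilon})$:*

*a) approximating the fault curve, or $\rho(R)$, within a constant factor;*

*b) estimating the paging rates of all sizes within a fixed additive error smaller than $1/2$;*

*c) deciding whether an anomaly occurs between two sizes of a given interval.*

**Proof.** Use the preceding reduction with $\gamma=0$, and with $\alpha>1$ so close to 1 that $\alpha(2-\varepsilon)<\alpha+1$. This gives a).

For b) and c), use only the prefix $S=UV^{(r+1)k}$ from Lemma 11, where $K\ge u$. The paging rate of memory $j$ on $S$ is at most $2/(r+1)$ if $v(j)=0$, and at least $(r+1)/(r+2)$ if $v(j)=1$. Taking $L$, and thus $r$, large gives b).

Finally, $f(U,6B+j)$ decreases with $j$, and $v(0)=0$. So $S$ has an anomaly within $[6B,6B+b-1]$ exactly if $v$ is not identically 0. This gives c). □

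## 7 Summary

In the worst case, simulating each memory size separately is essentially the best way to obtain the fault curve of FIFO. For one-pass space this holds unconditionally. For time it holds, in the exponent, under the Conjecture.

An error factor $G$ saves a factor $G^2$ in time, within the range of the Main Theorem. Outside that range the problem is easy. For $G\ge\sqrt n$ the algorithm of Lemma 10 takes almost linear time, and for $G\ge p/n$ the constant $n$ already approximates the curve.

These bounds concern guarantees at every size on every string. They do not conflict with the small average errors that sampling methods achieve on measured workloads.

Two questions remain. For the whole range of sizes we have shown it hard to distinguish $\rho(R)\le1+1/c$ from a large ratio, but we have not settled the complexity of deciding whether $\rho(R)=1$ exactly. Also, our construction uses the fact that a hit leaves the state unchanged, so it does not apply directly to CLOCK.
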